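Claude

*Autonomous unpublished manuscript*

LIMITS OF STRICT SUBDIFFERENTIALS AND SUPERDIFFERENTIALS CAN HAVE DISJOINT DOMAINS IN DIMENSION TWO AND HIGHER

The strict $(\varepsilon,\delta)$-subdifferential and superdifferential of a continuous function on $\mathbb R^n$ have a common element whenever $\varepsilon,\delta>0$. It is shown that for $n\ge2$ this can break down at every point as $\delta\to0$. For any modulus $\omega$ with $\omega(r)/r\to\infty$ as $r\to+0$, a function with this modulus of continuity is constructed whose limiting subdifferential and limiting superdifferential are empty outside two disjoint countable unions of smooth arcs. In particular, the limiting and Clarke subdifferentials of a Hölder function can be empty almost everywhere. Neither the assumption on $n$ nor that on $\omega$ can be dropped. For $n\ge2$ the domain of the limiting subdifferential of any continuous function has infinite length in every nonempty open set.

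Keywords: nonsmooth analysis, strict subdifferentials, superdifferentials, slopes, extended minimality

Mathematics Subject Classification 2020:
Primary: 49J52; Secondary: 26A27, 26B05, 49J53.

## 1 Introduction.

At a point of differentiability a function has the same linear approximation from below and from above. A continuous function may have no such points, and then its lower and upper approximations occur at different places. The strict $(\varepsilon,\delta)$-subdifferential and superdifferential of Kruger [9] collect these approximations over a neighborhood, so that they can be compared. It is remarked in [9] that both sets may be nonempty and yet differ considerably. We ask how far this can go: *must the two sets keep a common element, at least at one point, when the neighborhood shrinks?*

In the language of [9], the question is whether some linear perturbation of the function has a point which is both an extended minimum and an extended maximum. For strictly differentiable functions the two notions coincide [9, Proposition 7.4].

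A single point can behave badly. For $\varphi(u)=\sqrt{|u|}$ the strict subdifferentials at $u=0$ fill the line, while the strict superdifferentials escape to infinity as $\delta\to0$. On the line such behavior is confined to a null set, and for Lipschitz functions it does not occur. Our main result (Theorem 4.1) is that in $\mathbb R^n$, $n\ge2$, at least one of the two sets can escape to infinity at *every* point, with both doing so outside countably many arcs. The function can have any modulus of continuity $\omega$ with $\omega(r)/r\to\infty$.

The domain of the limiting subdifferential of a continuous function is known to be dense [11]. Pointwise subdifferentials can have countable domains: the proximal subdifferential of the van der Waerden function is nonempty only at the dyadic rationals [7]. There it equals $\mathbb R$, however, so the limiting subdifferential equals $\mathbb R$ everywhere. The latter also holds for a typical continuous function on an interval [13], and the Lipschitz examples of [1, 4] likewise make the limiting objects large. To make them empty one needs roughness without a dense set of local minima. We know of no earlier continuous function whose limiting or Clarke subdifferential is empty almost everywhere.

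The construction adds fast oscillations across the current gradient. The general idea of successive corrugations goes back to Nash [12]; see [2] for a related use in differentiation theory.

Section 2 recalls the definitions and expresses them through slopes. Section 3 contains the positive statements, which delimit what is possible. The main theorem is stated in Section 4 and proved in Sections 5 and 6. Section 7 gives some examples.

The space $\mathbb R^n$ is Euclidean, $B_\rho(x)$ is a closed ball, and $B_\rho=B_\rho(0)$. *Smooth* means $C^\infty$, and *length* means one-dimensional Hausdorff outer measure. An *arc* is the image of $(a,b)$ under a smooth embedding of $[a,b]$.

## 2 Strict subdifferentials and slopes.

In Sections 2 and 3 the function $\varphi:\mathbb R^n\to\mathbb R$ is continuous. For $\varepsilon\ge0$ and $\delta>0$, its $\varepsilon$-subdifferential and strict $(\varepsilon,\delta)$-subdifferential [9] are

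$$\partial^-_\varepsilon\varphi(x)=\Big\{x^*:\ \liminf_{u\to x}\frac{\varphi(u)-\varphi(x)-\langle x^*,u-x\rangle}{\|u-x\|}\ge-\varepsilon\Big\},\tag{1}$$

$$\hat\partial^-_{\varepsilon,\delta}\varphi(x)=\bigcup\big\{\partial^-_\varepsilon\varphi(u):\ u\in B_\delta(x),\ |\varphi(u)-\varphi(x)|\le\delta\big\}.\tag{2}$$

The set

$$\bar\partial^-\varphi(x)=\bigcap_{\varepsilon>0,\ \delta>0}\hat\partial^-_{\varepsilon,\delta}\varphi(x)\tag{3}$$

is the usual *limiting subdifferential* [11]. Its *domain* is the set of points where it is nonempty. The superdifferentials $\partial^+_\varepsilon\varphi$, $\hat\partial^+_{\varepsilon,\delta}\varphi$, $\bar\partial^+\varphi$ are the negatives of the corresponding sets for $-\varphi$.

It is convenient to work with two constants, the *slope* [5] and its lower semicontinuous envelope:

$$\sigma^-_\varphi(x)=\limsup_{u\to x}\frac{\max\{\varphi(x)-\varphi(u),0\}}{\|u-x\|},\qquad \hat\sigma^-_\varphi(x)=\lim_{\delta\to+0}\ \inf_{u\in B_\delta(x)}\sigma^-_\varphi(u).\tag{4}$$

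Put $\sigma^+_\varphi=\sigma^-_{-\varphi}$ and $\hat\sigma^+_\varphi=\hat\sigma^-_{-\varphi}$. If $\varphi$ is smooth near $x$, all four equal $\|\nabla\varphi(x)\|$. Adding a function with Lipschitz constant $l$ changes each of them by at most $l$.

The next two lemmas are standard (cf. [8]). All statements of this section have symmetric versions for the upper objects.

LEMMA 2.1 *If $\sigma^-_\varphi\ge c>0$ on $B_\rho(x)$, then*
$$\min_{B_\rho(x)}\varphi\le\varphi(x)-c\rho.\tag{5}$$

*Proof.* Let $0<c'<c$ and let $u$ minimize $\varphi+c'\|\cdot-x\|$ over $B_\rho(x)$. If $u$ were an interior point, we would have $\sigma^-_\varphi(u)\le c'$. Hence $\|u-x\|=\rho$ and $\varphi(u)\le\varphi(x)-c'\rho$. ∎

LEMMA 2.2 *Let continuous functions $\varphi_k$ converge uniformly to $\varphi$, and let $\hat\sigma^-_{\varphi_{k+1}}\ge\hat\sigma^-_{\varphi_k}$ for all $k$. Then $\hat\sigma^-_\varphi\ge\hat\sigma^-_{\varphi_k}$ for all $k$.*

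*Proof.* For $c>0$ the set $U=\{\hat\sigma^-_{\varphi_k}>c\}$ is open. Inequality (5) holds for every ball in $U$ and every $\varphi_i$ with $i\ge k$. It passes to the limit, and gives $\sigma^-_\varphi\ge c$ on $U$. Thus $\hat\sigma^-_\varphi\ge c$ on $U$. ∎

Following [9], $x$ is a point of *extended minimum* (e-minimum) of $\varphi$ if

$$\limsup_{u\to x,\ \rho\to+0}\ \inf_{v\in B_\rho(u)}\frac{\varphi(v)-\varphi(u)}{\rho}=0,$$

and the *covering constant* of $\varphi$ is

$$\hat\theta_\varphi(x)=\liminf_{u\to x,\ \rho\to+0}\frac{\sup\{r\ge0:\ B_r(\varphi(u))\subset\varphi(B_\rho(u))\}}{\rho}.$$

In both limits $u=x$ is allowed. An *e-maximum* of $\varphi$ is an e-minimum of $-\varphi$.

PROPOSITION 2.1

(i) *If $\hat\sigma^-_\varphi(x)=\infty$, then for any $\varepsilon\ge0$ and $R>0$ there is $\delta>0$ with $\hat\partial^-_{\varepsilon,\delta}\varphi(x)\cap B_R=\emptyset$. In particular, $\bar\partial^-\varphi(x)=\emptyset$.*

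(ii) *$x$ is a point of e-minimum if and only if $\hat\sigma^-_\varphi(x)=0$. Consequently $x^*\in\bar\partial^-\varphi(x)$ if and only if $x$ is a point of e-minimum of $\varphi-\langle x^*,\cdot\rangle$.*

(iii) $\hat\theta_\varphi(x)\ge\min\{\hat\sigma^-_\varphi(x),\hat\sigma^+_\varphi(x)\}$.

*Proof.* The inclusion $x^*\in\partial^-_\varepsilon\varphi(u)$ means that the slope of $\varphi-\langle x^*,\cdot\rangle$ at $u$ is at most $\varepsilon$. It implies $\sigma^-_\varphi(u)\le\|x^*\|+\varepsilon$, which gives (i). If $\hat\sigma^-_\varphi(x)=0$, choose $u_k\to x$ with $\sigma^-_\varphi(u_k)\to0$ and then sufficiently small radii $\rho_k$; this shows that $x$ is a point of e-minimum. The converse follows from Lemma 2.1. The same lemma, applied to $\pm\varphi$, and the intermediate value theorem give (iii). ∎

## 3 Common elements.

The statements of this section rest on classical arguments. The first is an instance of the fuzzy sum rule and is proved by doubling the variables (cf. [3]).

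PROPOSITION 3.1 *$\hat\partial^-_{\varepsilon,\delta}\varphi(x)\cap\hat\partial^+_{\varepsilon,\delta}\varphi(x)\ne\emptyset$ for all $x$ and all $\varepsilon,\delta>0$.*

*Proof.* Let $(u_k,v_k)$ minimize $\varphi(u)-\varphi(v)+k\|u-v\|^2+\varepsilon\|u-x\|$ over $B_1(x)\times B_1(x)$. The minimum is nonpositive. Hence $u_k-v_k\to0$, then $\varphi(u_k)-\varphi(v_k)\to0$, and finally $u_k\to x$. For large $k$ the vector $2k(v_k-u_k)$ belongs to $\partial^-_\varepsilon\varphi(u_k)\cap\partial^+_0\varphi(v_k)$. ∎

PROPOSITION 3.2 *The set $\bar\partial^-\varphi(x)\cap\bar\partial^+\varphi(x)$ is nonempty*

(i) *for every $x$, if $\varphi$ is locally Lipschitz;*

(ii) *for almost every $x$, if $n=1$.*

*Proof.* (i) By Rademacher's theorem there are points of differentiability $u_k\to x$. The sequence $\nabla\varphi(u_k)$ is bounded, and its cluster points belong to both sets.

(ii) Let $O$ be the union of the open intervals on which $\varphi$ is monotone. At almost every point of $O$ the derivative exists and belongs to both sets.

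Suppose that $x\notin O$ and $0\notin\bar\partial^-\varphi(x)$. Then some open interval around $x$ contains no local minimum. On this interval $\varphi$ is quasiconcave, so it is monotone on each side of some point. Since $x\notin O$, that point is $x$, and $x$ is isolated in $\mathbb R\setminus O$. The same applies to $-\varphi$. Thus $0$ belongs to both sets at all but countably many points outside $O$. ∎

The next statement bounds the size of the domain from below. It is close in spirit to the existence theorems for curves of descent [5, 6], but has a direct proof.

PROPOSITION 3.3 *If $n\ge2$, the domain $D$ of $\bar\partial^-\varphi$ has infinite length in every nonempty open set $U$.*

*Proof.* If local minima are dense in $U$, then $U\subset D$. Otherwise there is an open ball $U'\subset U$ without local minima. Let $B_\rho(x)\subset U'$ and put $M(r)=\min_{B_r(x)}\varphi$ for $0\le r\le\rho$. This minimum is attained at a point $u_r$ with $\|u_r-x\|=r$. We have $\varphi(u)\ge M(\|u-x\|)$ on $B_\rho(x)$, with equality at $u_r$.

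The monotone function $M$ is differentiable at almost every $r\in(0,\rho)$. For such $r$ the gradient of the minorant at $u_r$ belongs to $\partial^-_0\varphi(u_r)$, so $u_r\in D$. Since $u\mapsto\|u-x\|$ does not increase length, $D\cap B_\rho(x)$ has length at least $\rho$. For small $\rho$ the ball $U'$ contains at least $c\rho^{-n}$ disjoint balls of radius $\rho$, with $c>0$ independent of $\rho$. Let $\rho\to0$. ∎

## 4 The disjointness theorem.

Fix a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that

$$\omega(r)/r\to\infty\quad\text{as } r\to+0.\tag{6}$$

THEOREM 4.1 *Let $n\ge2$. There exist a bounded continuous function $\varphi:\mathbb R^n\to\mathbb R$ and increasing sequences $V_k$, $W_k$ of finite unions of arcs with the following properties:*

(i) *$|\varphi(u)-\varphi(v)|\le\omega(\|u-v\|)$ for all $u\ne v$;*

(ii) *the sets $V=\bigcup_kV_k$ and $W=\bigcup_kW_k$ are disjoint;*

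(iii) *$\hat\sigma^-_\varphi\ge k$ on $B_k\setminus V_k$ and $\hat\sigma^+_\varphi\ge k$ on $B_k\setminus W_k$, $k=1,2,\dots$*

*In particular, $\bar\partial^-\varphi(x)=\emptyset$ for $x\notin V$ and $\bar\partial^+\varphi(x)=\emptyset$ for $x\notin W$. At no point are both sets nonempty.*

Both assumptions are necessary. The case $n=1$ is excluded by Proposition 3.2(ii). If (6) fails, subdividing segments shows that a function satisfying (i) is Lipschitz, and Proposition 3.2(i) applies. The two domains have $\sigma$-finite length, and by Proposition 3.3 this cannot be improved to finite length in any nonempty open set. Thus their Hausdorff dimension is exactly one, the least possible.

Taking $\omega(r)=r\log(e/r)$ for $r\le1$ and $\omega(r)=1$ for $r>1$ gives a function which is Hölder continuous with every exponent less than one.

The phenomenon survives all locally Lipschitz perturbations, with the same exceptional sets.

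COROLLARY 4.1 *Let $\varphi$ be as in Theorem 4.1 and let $f=\psi+c\varphi$, where $\psi$ is locally Lipschitz and $c>0$. Then:*

(i) *the limiting and Clarke subdifferentials of $f$ are empty outside $V$, and those of $-f$ are empty outside $W$;*

(ii) *in any bounded set the points of e-minimum of $f$ lie in some $V_k$, and the points of e-maximum lie in some $W_k$;*

(iii) *$\hat\theta_f(x)=\infty$ for all $x\notin V\cup W$.*

*Every continuous function on $\mathbb R^n$ is a uniform limit of such functions $f$.*

*Proof.* On a bounded set $\hat\sigma^\pm_f\ge c\hat\sigma^\pm_\varphi-l$ for some $l$, so Proposition 2.1 applies. The Clarke subdifferential of a continuous function on $\mathbb R^n$ is the closed convex hull of the sum of its limiting and singular subdifferentials [11, Theorem 3.57]. It is therefore empty whenever the limiting one is. The last assertion holds because $\varphi$ is bounded and continuous functions are uniform limits of smooth ones. ∎

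## 5 An auxiliary periodic function.

For $g:\mathbb R^n\to\mathbb R$ put

$$\|g\|_\omega=\sup|g|+\sup_{u\ne v}\frac{|g(u)-g(v)|}{\omega(\|u-v\|)}.$$

We need a cusp so mild that its iterates are still controlled by $\omega$. Using (6), choose $r_i>0$, $i\ge1$, with $r_{i+1}\le r_i/2$ and $\omega(r)\ge2^ir$ for $r\le r_i$. Define

$$\mu(r)=\sum_{i\ge1}r_i\,(1-e^{-r/r_i}),\qquad \nu(r)=r+\mu(r),\qquad r\ge0.$$

The function $\mu$ is bounded, continuous and concave, and $\mu(0)=0$. It is smooth on $(0,\infty)$, with $\mu'>0$ and $\mu'(r)\to\infty$ as $r\to+0$.

Let $\nu_j$ be the $j$-th iterate of $\nu$. For $r_{i+1}<r\le r_i$ we have $\mu(r)\le ir+2r_{i+1}\le(i+2)r$. Since $\nu(r)\ge r$ and $\nu(r)/r$ is nonincreasing, it follows that

$$\nu_j(r)\le(i+3)^jr\le(i+3)^j2^{-i}\omega(r).$$

Hence $\nu_j(r)=o(\omega(r))$ as $r\to+0$, for every $j$.

Denote by $\mathcal M$ the linear space of functions $g:\mathbb R^n\to\mathbb R$ satisfying

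$$|g(u)-g(v)|\le C\nu_j(\|u-v\|)\quad\text{for all }u,v\tag{7}$$

with some $C$ and $j$.

LEMMA 5.1 *Given $C$, $j$ and $\eta>0$, every function $g$ satisfying (7) with $\sup|g|$ small enough has $\|g\|_\omega<\eta$.*

*Proof.* Choose $r_0>0$ with $C\nu_j\le\eta\omega/2$ on $(0,r_0]$. For $\|u-v\|>r_0$ the quotient in the definition of $\|g\|_\omega$ is at most $2\sup|g|/\omega(r_0)$. ∎

Put $m=n-1$. Let $P^-$ consist of the points of $\mathbb Z^m$ with all coordinates odd, and $P^+$ of those with all coordinates even. These sets are disjoint because $m\ge1$. This is where the assumption $n\ge2$ enters.

LEMMA 5.2 *There exist a bounded function $h:\mathbb R^m\to\mathbb R$ and constants $C,c_0>0$ such that*

(i) *$|h(w)-h(w')|\le C\nu(\|w-w'\|)$ for all $w,w'$;*

(ii) *$h$ is smooth and $\|\nabla h\|\ge c_0$ outside $\mathbb Z^m$;*

(iii) *$\hat\sigma^-_h=\infty$ on $\mathbb Z^m\setminus P^-$ and $\hat\sigma^+_h=\infty$ on $\mathbb Z^m\setminus P^+$.*

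*Proof.* The critical points of $h_0(w)=\sum_i\cos\pi w_i$ are the points of $\mathbb Z^m$, and all are nondegenerate. Take a homeomorphism $\xi$ of $[0,\infty)$, smooth with positive derivative on $(0,\infty)$, such that $\xi(r)=\sqrt{\mu(r)}$ for small $r$ and $\xi(r)=r$ for $r\ge1/4$. Define

$$\Psi(p+re)=p+\xi(r)e\qquad(p\in\mathbb Z^m,\ \|e\|=1,\ 0\le r\le1/3),$$

and let $\Psi$ be the identity elsewhere. The function $h=h_0\circ\Psi$ is continuous and periodic. Outside $\mathbb Z^m$ it is smooth and has no critical points.

Let $r=\|w-p\|>0$ be small. Then $\|\nabla h_0(\Psi(w))\|$ is comparable to $\xi(r)$, and each singular value of $D\Psi(w)$ equals $\xi'(r)$ or $\xi(r)/r$. We have $\xi\xi'=\mu'/2$ and $\xi^2/r=\mu/r\ge\mu'$. Therefore, with positive constants $c_1,C_1$,

$$c_1\mu'(r)\le\|\nabla h(w)\|\le C_1\frac{\mu(r)}r,\qquad |h(w)-h(p)|\le C_1\mu(r).\tag{8}$$

In particular $\|\nabla h(w)\|\to\infty$ as $w\to p$, and periodicity gives (ii).

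It suffices to check (i) for $w,w'$ near the same lattice point $p$. Put $d=\|w-w'\|>0$. If $\|w-p\|\ge2d$, then $\|\nabla h\|\le C_1\mu(d)/d$ on the segment $[w,w']$. Otherwise both points lie within $3d$ of $p$, and $|h(w)-h(w')|\le2C_1\mu(3d)\le6C_1\mu(d)$.

If the coordinate $p_i$ is even and $e_i$ is the corresponding basis vector, then

$$h(p+re_i)-h(p)=\cos\pi\xi(r)-1\sim-\frac{\pi^2}{2}\mu(r),$$

so $\sigma^-_h(p)=\infty$. Similarly $\sigma^+_h(p)=\infty$ if some coordinate is odd. Together with (8) this proves (iii). ∎

## 6 Proof of the theorem.

The function is obtained as a limit of functions which already have the required behavior outside an open set and are smooth inside it.

DEFINITION 6.1 *A quadruple $(f,G,V,W)$ is admissible if*

(A1) *$f\in\mathcal M$ and $\hat\sigma^\pm_f\ge1$ on $\mathbb R^n$;*

(A2) *$G\subset\mathbb R^n$ is open, $f$ is smooth on $G$, and there is a smooth mapping $q:G\to\mathbb R^m$ such that $(q,f):G\to\mathbb R^n$ is a local diffeomorphism;*

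(A3) *$V$ and $W$ are disjoint finite unions of arcs in $\mathbb R^n\setminus G$, and*
$$\hat\sigma^-_f=\infty\ \text{ outside }G\cup V,\qquad \hat\sigma^+_f=\infty\ \text{ outside }G\cup W.$$

LEMMA 6.1 *Let $(f,G,V,W)$ be admissible, $R\ge1$ and $\eta>0$. There is an admissible quadruple $(\tilde f,\tilde G,\tilde V,\tilde W)$ with $V\subset\tilde V$, $W\subset\tilde W$ and*

$$\|\tilde f-f\|_\omega<\eta,\qquad \hat\sigma^\pm_{\tilde f}\ge\hat\sigma^\pm_f\ \text{ on }\mathbb R^n,\qquad \|\nabla\tilde f\|\ge R\ \text{ on }\tilde G\cap B_R.$$

*Proof.* We make the slope infinite on finitely many level sets of $f$. Between them we add an oscillation across the gradient lines, whose singular arcs end on these level sets.

*Step 1: coordinates.* The set

$$Q=\{x\in G\cap B_R:\ \|\nabla f(x)\|\le R\}$$

is compact. Indeed, a limit point outside $G$ would satisfy $\hat\sigma^\pm_f\le R$, and by (A3) it would belong to $V\cap W$. If $Q=\emptyset$, the given quadruple will do. Assume that $Q\ne\emptyset$.

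Let $\Phi_t$ be the local flow of $\nabla f/\|\nabla f\|^2$ in $G$, so that $f(\Phi_t(x))=f(x)+t$. Choose $\tau>0$ such that $\Phi_t(x)$ is defined for $x\in Q$ and $|t|\le\tau$. Let $J$ be the finite set of integers $j$ for which

$$Q_j=Q\cap\{j\tau\le f\le(j+1)\tau\}\ne\emptyset.$$

For $j\in J$ let $\Sigma_j$ consist of those $z\in G$ with $f(z)=j\tau$ whose trajectory is defined on $[0,\tau]$. It is an open part of a smooth level hypersurface. By (A2), $q|_{\Sigma_j}$ is a local diffeomorphism into $\mathbb R^m$.

The mapping $(z,t)\mapsto\Phi_t(z)$ is defined on an open neighborhood of $\Sigma_j\times[0,\tau]$ in $\Sigma_j\times\mathbb R$. It is injective, because $t$ is determined by the value of $f$. It is a local diffeomorphism, because the flow is transversal to $\Sigma_j$. We use $(z,t)$ as coordinates and denote by $T_j$ the image of $\Sigma_j\times(0,\tau)$. The sets $T_j$ are open and pairwise disjoint.

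The set $K_j=\{\Phi_{j\tau-f(x)}(x):x\in Q_j\}$ is a compact subset of $\Sigma_j$. Choose a smooth compactly supported function $\zeta_j:\Sigma_j\to[0,1]$, equal to $1$ near $K_j$, such that the boundary of $\{\zeta_j>0\}$ is a null set in $\Sigma_j$. For instance, $\{\zeta_j>0\}$ may be a finite union of small coordinate balls. Let $C_j$ be the image of $\operatorname{supp}\zeta_j\times[0,\tau]$; it is compact.

*Step 2: the new function.* Put

$$\Lambda=\{j\tau,\ (j+1)\tau:\ j\in J\},\qquad S=f^{-1}(\Lambda),$$

and note that $C_j\subset T_j\cup S$. For $a>0$ define

$$\beta(s)=s+a\sum_{l\in\Lambda}\operatorname{sgn}(s-l)\,\mu(|s-l|).$$

The odd extension of $\mu$ is bounded and has modulus of continuity $2\mu$. Also $\mu(C\nu_i(r))\le C\nu_{i+1}(r)$ for $C\ge1$. Thus $\beta\circ f-f$ is $a$ times a fixed bounded member of $\mathcal M$. Fix $a$ so that $\|\beta\circ f-f\|_\omega<\eta/2$.

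Outside $\Lambda$ the function $\beta$ is smooth and $\beta'>1$. At the points of $\Lambda$ its derivative is $+\infty$, and $\beta'(s)\to\infty$ as $s$ approaches $\Lambda$. Hence there are $b>0$ and $\tau_0\in(0,\tau/2)$ such that, for $j\in J$ and $0<t<\tau$,

$$\beta'(j\tau+t)\ge1+b,\qquad \beta'(j\tau+t)\ge R+b\ \text{ if } t\notin[\tau_0,\tau-\tau_0].\tag{9}$$

Let $\kappa>0$ bound from below the singular values of $D(q|_{\Sigma_j})$ on $K_j$, and let $L$ bound $\|D_z\Phi_t(z)\|$ from above on $K_j\times[0,\tau]$, for all $j\in J$. Put $A=RL/(c_0\kappa\tau_0^2)$. For $\lambda\in(0,1]$ and $y\in\mathbb R^m$ define on $\Sigma_j$

$$w(z)=q(z)/\lambda+y,\qquad H_j(z)=A\lambda\,\zeta_j(z)\,h(w(z)).$$

Set $g=t(\tau-t)H_j(z)$ on $T_j$ and $g=0$ outside $\bigcup_jT_j$. The new function is

$$\tilde f=\beta\circ f+g.$$

It remains to choose $\lambda$ and $y$. The function $\alpha_j$ equal to $t(\tau-t)\zeta_j(z)$ on $T_j$ and to zero elsewhere is bounded and Lipschitz on $\mathbb R^n$. The mapping $\Phi_t(z)\mapsto q(z)$ is smooth near $C_j$, so it agrees on $C_j$ with a Lipschitz mapping $q_j:\mathbb R^n\to\mathbb R^m$. We have

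$$g=A\sum_j\alpha_j\,\lambda\,h(q_j/\lambda+y).$$

Since $\lambda\nu(r/\lambda)\le\nu(r)$, Lemma 5.2(i) shows that $g$ has modulus of continuity $C\nu$ with $C$ independent of $\lambda$ and $y$. Moreover $\sup|g|=O(\lambda)$ uniformly in $y$. By Lemma 5.1 we can fix $\lambda$ so that, for every $y$,

$$\|g\|_\omega<\eta/2,\qquad \tau\sup|H_j|\le b\quad(j\in J).\tag{10}$$

Thus $\tilde f\in\mathcal M$ and $\|\tilde f-f\|_\omega<\eta$.

The set $Z_j=\{z\in\operatorname{supp}\zeta_j:\ w(z)\in\mathbb Z^m\}$ is finite, because $w$ is a local diffeomorphism. The image under $q$ of the boundary of $\{\zeta_j>0\}$ is a null set. For almost every $y$ we therefore have $\zeta_j>0$ on $Z_j$ for all $j\in J$. Fix such a $y$.

*Step 3: the slopes do not decrease.* In the coordinates on $T_j$ the function $\tilde f$ has the form

$$F_j(z,t)=\beta(j\tau+t)+t(\tau-t)H_j(z).$$

By (9) and (10),

$$\partial_tF_j(z,t)\ge\beta'(j\tau+t)-b\ge1.\tag{11}$$

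We claim that

$$\sigma^\pm_{\tilde f}(x)\ge\max\{1,\ \beta'(f(x))-b\}\ \sigma^\pm_f(x)\qquad\text{for }x\notin S.\tag{12}$$

For $x\in T_j$ this follows from (11) by moving along the trajectory, whose speed at $x$ is $1/\|\nabla f(x)\|$. Any other point $x\notin S$ lies outside all the sets $C_j$. Near such a point $\tilde f=\beta\circ f$, and $\sigma^\pm_{\tilde f}(x)=\beta'(f(x))\sigma^\pm_f(x)$.

Now let $x\in S$. By (10), for every $u$,

$$|g(u)|\le b\operatorname{dist}(f(u),\Lambda)\le b\,|f(u)-f(x)|.$$

Since $\beta'(f(x))=+\infty$ and $\sigma^\pm_f(x)\ge1$, it follows that $\sigma^\pm_{\tilde f}(x)=\infty$. Combining this with (12), we obtain

$$\hat\sigma^\pm_{\tilde f}\ge\hat\sigma^\pm_f\ \text{ on }\mathbb R^n,\qquad \hat\sigma^\pm_{\tilde f}=\infty\ \text{ on }S.\tag{13}$$

In particular, $\tilde f$ satisfies (A1).

*Step 4: the new arcs.* For $z\in Z_j$ put $\gamma_z=\{\Phi_t(z):0<t<\tau\}$. These finitely many arcs are pairwise disjoint, lie in $G$, and have their endpoints in $S$. Let $\tilde V$ be the union of $V$ and the arcs with $w(z)\in P^-$. Let $\tilde W$ be the union of $W$ and the arcs with $w(z)\in P^+$. Put

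$$\tilde G=G\setminus\Big(S\cup\bigcup_{j\in J}\bigcup_{z\in Z_j}\gamma_z\Big).$$

The set $\tilde G$ is open, $\tilde f$ is smooth on it, and $\tilde G$, $\tilde V$, $\tilde W$ are pairwise disjoint.

Near a point of $\gamma_z$ we may use $(w,t)$ as smooth coordinates. Since $\zeta_j(z)>0$, in these coordinates

$$\tilde f=\beta(j\tau+t)+\alpha(w,t)\,h(w),$$

where $\alpha$ is smooth and positive. Varying only $w$, we get $\sigma^\pm_{\tilde f}\ge c\,\sigma^\pm_h(w)-C$ in a neighborhood of the point, with some constants $c,C>0$. By Lemma 5.2(iii), $\hat\sigma^-_{\tilde f}=\infty$ on $\gamma_z$ unless $w(z)\in P^-$, and $\hat\sigma^+_{\tilde f}=\infty$ on $\gamma_z$ unless $w(z)\in P^+$.

A point outside $\tilde G\cup\tilde V$ lies outside $G\cup V$, or in $S$, or on a new arc with $w(z)\notin P^-$. In the first two cases $\hat\sigma^-_{\tilde f}=\infty$ by (13), and the third has just been treated. The argument for $\tilde W$ is the same. This proves (A3).

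*Step 5: condition (A2).* By (11), $F_j(z,\cdot)$ increases from $\beta(j\tau)$ to $\beta((j+1)\tau)$. Hence the equation $\beta(j\tau+t')=F_j(z,t)$ determines $t'=t'(z,t)\in(0,\tau)$. For $z\notin Z_j$ this function is smooth and $\partial t'/\partial t>0$.

Define $\Theta:\tilde G\to G\setminus S$ by $(z,t)\mapsto(z,t')$ on $T_j\cap\tilde G$, and as the identity elsewhere. It is the identity outside the compact sets $C_j\subset T_j\cup S$, so it is a local diffeomorphism on all of $\tilde G$. Moreover $\tilde f=\beta\circ f\circ\Theta$ on $\tilde G$. With $\tilde q=q\circ\Theta$, the mapping

$$(\tilde q,\tilde f)=(q,\beta\circ f)\circ\Theta$$

is a local diffeomorphism.

*Step 6: the gradient bound.* Let $x\in\tilde G\cap B_R$. If $x\notin Q$, then $\|\nabla\tilde f(x)\|\ge\|\nabla f(x)\|>R$ by (12). Otherwise $x=\Phi_t(z)$ with $z\in K_j\setminus Z_j$ and $0<t<\tau$. If $t\notin[\tau_0,\tau-\tau_0]$, the bound follows from (9) and (12). In the remaining case we use that $\zeta_j=1$ near $z$:

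$$L\|\nabla\tilde f(x)\|\ge\|D_zF_j(z,t)\|\ge\tau_0^2Ac_0\kappa=RL.$$

The lemma is proved. ∎

*Proof of Theorem 4.1.* Put $f_0(x)=x_n$. The quadruple $(f_0,\mathbb R^n,\emptyset,\emptyset)$ is admissible, with $q(x)=(x_1,\dots,x_{n-1})$. Apply Lemma 6.1 successively with $R=k+1$ and $\eta=2^{-k}$ to obtain $(f_k,G_k,V_k,W_k)$, $k=1,2,\dots$

The functions $f_k$ converge uniformly to a continuous function $f$, and $\varphi=f-f_0$ satisfies $\|\varphi\|_\omega\le1$. This gives boundedness and (i). The sets $V_k$ and $W_k$ increase and are disjoint for each $k$, which gives (ii).

By (A3) and the gradient bound, $\hat\sigma^-_{f_k}\ge k+1$ on $B_k\setminus V_k$. Lemma 2.2 yields

$$\hat\sigma^-_\varphi\ge\hat\sigma^-_f-1\ge\hat\sigma^-_{f_k}-1\ge k\quad\text{on }B_k\setminus V_k.$$

The upper slopes are treated in the same way, and (iii) follows. Thus $\hat\sigma^-_\varphi=\infty$ outside $V$ and $\hat\sigma^+_\varphi=\infty$ outside $W$. It remains to apply Proposition 2.1(i). ∎

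## 7 Some examples.

Theorem 4.1 shows that for $n\ge2$ one cannot let $\delta\to0$ in Proposition 3.1, even with $\varepsilon$ fixed. The first example shows that one cannot put $\varepsilon=0$ with $\delta$ fixed either.

EXAMPLE 7.1 Let $n\ge2$, let $g:\mathbb R\to\mathbb R$ be continuous and nowhere differentiable, and put $f(u)=u_1u_2+g(u_1)$. Suppose that $x^*\in\partial^-_0f(u)\cap\partial^+_0f(v)$. Varying the second coordinate gives $u_1=x_2^*=v_1$. Varying the first shows that $g$ has both a Fréchet subgradient and a Fréchet supergradient at $u_1$. Then $g$ is differentiable there, a contradiction. Hence

$$\hat\partial^-_{0,\delta}f(x)\cap\hat\partial^+_{0,\delta}f(x)=\emptyset\quad\text{for all }x\text{ and all }\delta>0.$$

In the remaining examples $\varphi$ is the function from Theorem 4.1.

EXAMPLE 7.2 Put $\varphi_1=\varphi$ and $\varphi_2=-\varphi$. Every point minimizes $\varphi_1+\varphi_2$, but

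$$\bar\partial^-\varphi_1(x)+\bar\partial^-\varphi_2(x)=\emptyset\quad\text{for every }x.$$

The same holds for Clarke subdifferentials. Optimality conditions for non-Lipschitz data are usually stated in approximate form (see [10]). Here the exact sum rule fails whichever minimizer is chosen.

EXAMPLE 7.3 The epigraph and the hypograph of $\varphi$ form an extremal system of sets. By the generalized Euler equation [9, Theorem 3.1], at any point of the graph and for any $\varepsilon,\delta>0$ they have Fréchet normals $x_1^*$, $x_2^*$, taken within distance $\delta$ of this point, with

$$\|x_1^*+x_2^*\|<\varepsilon,\qquad \|x_1^*\|+\|x_2^*\|=1.$$

A normal $(u^*,-\alpha)$ to the epigraph has $\alpha\ge0$. If $\alpha>0$, it is attached to a point $(u,\varphi(u))$ with $u^*/\alpha\in\partial^-_0\varphi(u)$, so that $\alpha\,\sigma^-_\varphi(u)\le\|u^*\|$. The symmetric statement holds for the hypograph. At each point one of the constants $\hat\sigma^\pm_\varphi$ is infinite. Hence the last coordinates of both normals tend to zero as $\varepsilon,\delta\to0$, however the normals are selected. In the limit the Euler equation has only horizontal solutions, at every point of the graph.

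EXAMPLE 7.4 Definitions (1)–(4) and Proposition 2.1(i) remain valid in a Banach space $X$. Let $\dim X\ge2$, let $T:X\to\mathbb R^2$ be a bounded linear surjection with a linear right inverse $E$, and take $n=2$. Restriction to the planes $u+E(\mathbb R^2)$ gives

$$\sigma^\pm_{\varphi\circ T}(u)\ge\sigma^\pm_\varphi(Tu)/\|E\|.$$

The limiting subdifferential and superdifferential of $\varphi\circ T$ therefore have disjoint domains, contained in $T^{-1}(V)$ and $T^{-1}(W)$. Only disjointness is obtained in this way. We do not know whether the domains can be confined to countably many arcs in an infinite-dimensional separable Hilbert space.
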